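\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sh}{\mathsf{h}}
\newcommand{\Pb}{\overline{P}_e}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{A Randomly Rotated AWGN-Good Lattice Achieves Capacity for Every Stationary Ergodic Noise of Finite Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let a specific lattice sequence be reliable over the AWGN channel with noise variance $\sigma^2$.
After a random rotation known to the receiver, it is shown to correct noise from any set of radius $O(\sqrt n)$ whose $\varepsilon\sqrt n$-neighborhood has no more volume than the ball of radius $\sigma\sqrt n$.
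The block error probability, averaged over the rotation, vanishes uniformly over the noise vectors in the set.
Nothing is assumed about the distance-spectrum, and the same holds for finite codes of bounded power.
It follows that rotated AWGN-good lattices, with a single decoder, achieve the Poltyrev capacity of every stationary ergodic noise of finite variance.
For memoryless noise of finite variance with a smooth log-density, the exact block error threshold of a rotated lattice sequence is expressed through its AWGN threshold and its limiting AWGN equivocation.
\end{abstract}

\section{Introduction}
In Poltyrev's setting \cite{Poltyrev}, a lattice $\Lambda\subset\R^n$ serves as a code with no power constraint, and its rate is measured by the Normalized Log Density (NLD) $\delta=-\frac1n\log\det\Lambda$.
Under Additive White Gaussian Noise (AWGN) of variance $\sigma^2$, reliable decoding is possible up to $\delta=-\frac12\log(2\pi e\sigma^2)$.
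A lattice sequence that reaches this limit is called AWGN-good.
For stationary ergodic noise of entropy rate $h$, the role of the variance passes to the entropy power $Q=e^{2h}/(2\pi e)$.
Lattices drawn from the Minkowski-Hlawka ensemble reach $\delta=-h$, and this is the capacity \cite{Loeliger,AB}.
The averaging argument says nothing about a lattice that is already in hand, such as a polar lattice \cite{Polar}.

Domb and Feder \cite{DF}, in analogy with the Shulman-Feder bound for linear codes \cite{SF}, replaced the ensemble by the rotations of one specific lattice.
Their mean-value theorem converts a random-coding bound into a bound for that lattice, at the price of the substitution
\begin{equation}
\delta\ \longmapsto\ \delta+\nu[n],\qquad \nu[n]=\tfrac1n\log\alpha[n],
\end{equation}
where $\alpha[n]$ measures the excess of the distance-spectrum over its ensemble average.
They develop the bound for isotropic noise, and note that a suitable rotation removes the need for symmetry.
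Capacity is certified when $\nu[n]\to0$.
The spectrum is seldom known, however, and at fixed NLD a single vector of length $o(\sqrt n)$ makes $\nu[n]$ diverge.

Without spectral information, the classical use of a random rotation is to make the noise isotropic.
Nearest-neighbor decoding then tolerates noise of the same \emph{power} as the Gaussian noise for which the code was built (see \cite{HN,Lapidoth,OE} for results of this type).
The loss is the ratio of variance to entropy power, which can be arbitrarily large.
For binary inputs, \c{S}a\c{s}o\u{g}lu \cite{Sasoglu} showed that the binary symmetric channel is the least capable symmetric memoryless channel of a given capacity.
This suggests asking whether reliability over the AWGN channel can itself take the place of a condition on the spectrum.

Our main result (Theorem \ref{thm_sets}) is that it can.
Take any sequence of lattices, or of finite codes of bounded power, that is reliable under AWGN of variance $\sigma^2$.
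Take any compact sets $T_n$ of radius $O(\sqrt n)$ whose $\varepsilon\sqrt n$-neighborhoods, for some fixed $\varepsilon>0$, have at most the volume of the ball of radius $\sigma\sqrt n$.
Then one decoder recovers the randomly rotated codeword, with vanishing block error probability, for every noise vector in $T_n$.
In this sense the ball is the worst noise set of its volume, for every such code.
As a consequence, a decoder that knows nothing about the noise handles every stationary ergodic noise with finite variance and $Q<\sigma^2$ (Theorem \ref{thm_universal}).
The rotation cannot be dispensed with.

A second result (Theorem \ref{thm_exact}) gives the exact block error threshold of a rotated lattice sequence, good or not, whose AWGN threshold is positive and finite and whose AWGN equivocation converges.
The threshold is the smaller of two numbers.
One compares the equivocation with a curve determined by the noise, and the other involves the Fisher information of the noise.
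Achievability is proved for stationary ergodic noise with finite variance and finite entropy rate.
The full converse is proved when this noise is memoryless and its log-density has bounded second and third derivatives.
In all results the rotation is known to the receiver and independent of the noise, and the error probability is averaged over it.
We obtain no error exponents, and the decoders are not claimed to be efficient.

The proofs start from a formula for the equivocation of a rotated code.
Formulas of this kind were predicted by the replica method \cite{TUK,TCVS} and, in a general form, by Reeves \cite{Reeves}.
For i.i.d.\ inputs in Gaussian noise they were proved in \cite{BMMK} for a subclass of matrices and in \cite{LFSW} at high temperature.
We need a version for arbitrary codes and noise laws, with no concentration hypothesis, and prove it as a tool.
That proof borrows from adaptive interpolation \cite{BM}, from the Hamilton-Jacobi approach \cite{Mourrat}, and from Oleinik's one-sided condition \cite{Oleinik}.
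Any such formula leaves an error of $o(n)$ nats, so it cannot decide whether a block is decoded.
In particular it misses the Fisher information term of the threshold.
The passage to block error takes two further arguments, one for distant codewords and one for nearby codewords.

Section II presents the equivocation formula, and section III derives a general criterion for vanishing block error.
Section IV applies the criterion to arbitrary noise sets and to ergodic noise, and section V determines exact thresholds.
The longer proofs are in the appendix.

\section{The Equivocation of a Rotated Constellation}
Logarithms are natural, and $\log^+=\max(\log,0)$.
Let $\cB_r$ be the closed ball of radius $r\sqrt n$ about the origin, so that $\log\vol\cB_r=\frac n2\log(2\pi er^2)+O(\log n)$.
The vector $Z$ is standard Gaussian, the matrix $U$ is Haar distributed on $SO(n)$, and $\sh(\cdot)$ is differential entropy.

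A \emph{constellation} $\cC$ is a full-rank lattice or a finite code in $\R^n$.
The receiver sees $U$ and $UX+W$, where the codeword $X$, the noise $W$ and $U$ are independent.
For a finite code $X$ is uniform.
For a lattice $\Lambda$ the decoder estimates the noise from the output modulo $U\Lambda$, so we may set $X=0$.
Let $\Pb(\cC;W)$ be the Maximum Likelihood (ML) error probability averaged over $U$.
A sequence $\cC_n$ is \emph{reliable at $\sigma^2$} if $\Pb(\cC_n;\sigma Z)\to0$, and here the rotation plays no role.
The supremum $\sigma_*^2$ of such variances is its \emph{AWGN threshold}.
Finite codes have \emph{bounded power} if they lie in $\cB_K$ for a fixed $K$.

Suppose that $W$ has density $p$, and put $\cD=X-\cC$.
The noise vectors consistent with the observation are $W+U\lambda$, $\lambda\in\cD$, with posterior probabilities
\begin{equation}
\pi_\lambda=\frac{p(W+U\lambda)}{\sum_{\mu\in\cD}p(W+U\mu)}.
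\end{equation}
Independent draws $W',W''$ from the posterior are called \emph{replicas}.
By Bayes' rule, $W,W',W''$ are i.i.d.\ given what the receiver sees.
The normalized equivocation is $\cH(\cC;W)=\frac1n\E\log(1/\pi_0)$.
For a finite code and for a lattice, respectively,
\begin{equation}
\label{eq_H}
n\cH=\log|\cC|+\sh(W)-\sh(UX+W\,|\,U),\qquad n\cH=\sh(W)-\sh(W\bmod U\Lambda\,|\,U).
\end{equation}
Under AWGN of variance $s$, the odds $(1-\pi_0)/\pi_0$ are distributed as
\begin{equation}
\Omega(s)=\sum_{\lambda\in\cD\setminus\{0\}}\exp\Big(\frac{Z\cdot\lambda}{\sqrt s}-\frac{\norm\lambda^2}{2s}\Big).
\end{equation}

The central lemma computes the equivocation from two Gaussian experiments, one on the code and one on the noise.
For a noise vector $N_n$, let $p_s$ be the density of $N_n+\sqrt sZ$, and define the random functions
\begin{equation}
a_n(s)=\tfrac1n\log(1+\Omega(s)),\qquad h_n(s)=-\tfrac1n\log p_s(N_n+\sqrt sZ).
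\end{equation}

\begin{lem}[Rotated Equivocation]
\label{lem_equiv}
Let $\cC_n\subset\cB_K$ be finite codes with $\log|\cC_n|=O(n)$, and let $N_n$ be arbitrary random vectors in $\cB_K$.
Every subsequence has a further subsequence along which the finite-dimensional distributions and the means of $(a_n,h_n)$ converge to those of a pair $(a,h)$ of random continuous functions on $(0,\infty)$, with the following properties.
\begin{enumerate}
\item Almost surely $a$ is nonnegative and nondecreasing, and $a(s)-\frac12\log s$ is nonincreasing.
\item Almost surely $Q(s)=e^{2h(s)}/(2\pi e)$ is concave with slope at least $1$.
\item For every $\eta>0$,
\begin{equation}
\label{eq_formula}
\cH(\cC_n;N_n+\sqrt\eta Z)\longrightarrow\E\sup_{v>0}\big[a(\eta+v)-\Gamma_\eta(v)\big],
\end{equation}
where
\begin{equation}
\label{eq_Gamma}
\Gamma_\eta(v)=\sup_{s>0}\Big[h(s)-h(\eta)-\frac12\log\frac{s+v}{\eta+v}\Big].
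\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
See appendix \ref{app_equiv}.
\end{proof}

We call $a$ and $h$ \emph{limit profiles} of the code and of the noise.
Limit profiles of the noise alone are obtained with $\cC_n=\{0\}$.
Property 2, with the choices $s=\eta$ and $s\to\infty$ in \eqref{eq_Gamma}, gives
\begin{equation}
\label{eq_stam}
\Gamma_\eta(v)\ge\frac12\log^+\frac{\eta+v}{Q(\eta)},\qquad 2h'(\eta)\ge\frac1{Q(\eta)},
\end{equation}
the latter wherever the derivative exists.

Lattices are brought within reach of Lemma \ref{lem_equiv} by their \emph{subcodes}, the nonempty sets $\cC_x=(\Lambda+x)\cap\cB_L$.
A lattice decoder also decodes a subcode, so $\Pb(\cC_x;W)\le\Pb(\Lambda;W)$.

\begin{lem}
\label{lem_sub}
If $W$ has a bounded density and $\E\norm W^2\le nP$, then some subcode satisfies
\begin{equation}
\cH(\cC_x;W)\ge\cH(\Lambda;W)-\tfrac12\log(1+P/L^2)-O(n^{-1}\log n).
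\end{equation}
\end{lem}
\begin{proof}
Let $X$ be uniform on $\cB_L$ and $Y=UX+W$.
Given its class modulo $\Lambda$, $X$ is uniform on a subcode.
Given $(Y,U)$, that class and $W\bmod U\Lambda$ determine each other.
Hence $n\cH(\Lambda;W)-n\E\cH(\cC_X;W)$ equals $I(W;Y\,|\,W\bmod U\Lambda,U)$.
This is at most $I(W;Y\,|\,U)\le\frac n2\log(2\pi e(L^2+P))-\log\vol\cB_L$.
\end{proof}

We will also use the following elementary consequences of reliability.

\begin{lem}
\label{lem_count}
Let $\cC_n$ be reliable at $\sigma^2$, and let $r_n\to0$.
Then $\Omega(\sigma^2)\to0$ and $\frac1n\log|\cD\cap\cB_{r_n}|\to0$ in probability.
For finite codes of bounded power, also $\log|\cC_n|=O(n)$.
\end{lem}
\begin{proof}
A replica is wrong with probability $\E[\Omega/(1+\Omega)]$, which is at most twice the ML error probability.
Call a codeword good if it is decoded correctly with probability at least $\frac12$.
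The transmitted word is good with probability tending to one.
By Fano's inequality, a translate of $\cB_r$ contains at most $4e^{nr^2/\sigma^2}$ good words.
This proves the last claim, and the second for lattices.
For a finite code, count the pairs of words within distance $r_n\sqrt n$ whose first member is good.
There are at most $4e^{nr_n^2/\sigma^2}|\cC_n|$ of them, and Markov's inequality applies.
\end{proof}

\section{A General Criterion for Vanishing Block Error}
Throughout this section $N_n$ is a random vector in $\cB_K$ and $W=N_n+\sqrt\eta Z$ has density $p$.
We write $\rho=\nabla\log p(W)$ and $\rho'=\nabla\log p(W')$, and $\cH_n(\eta)=\cH(\cC_n;W)$.
The score of the channel output is the posterior mean of $\rho$.
De Bruijn's identity, applied to both entropies in \eqref{eq_H} (on a flat torus in the lattice case), therefore gives
\begin{equation}
\label{eq_debruijn}
\cH_n'(\eta)=\frac1{4n}\E\norm{\rho-\rho'}^2 .
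\end{equation}
A small derivative thus makes the scores of two replicas agree.
For a general noise law, distant points may well have equal scores.
The next lemma shows that the rotation excludes such coincidences.

\begin{lem}[Distant Errors]
\label{lem_far}
For any constellations $\cC_n$ and fixed $\eta>0$, if $\cH_n'(\eta)\to0$ then $\norm{W'-W}^2/n\to0$ in probability.
\end{lem}
\begin{proof}
See appendix \ref{app_far}.
\end{proof}

A plain first moment does not control the nearby codewords, since already under AWGN each likelihood ratio has mean one.
Instead we condition on the action of $U$ on one well-chosen direction.
The conditional first moment is then dominated, term by term, by the Gaussian odds $\Omega$.

\begin{lem}[Nearby Errors]
\label{lem_near}
Let $\cC_n$ be reliable at $\sigma^2$, and let $h_n$ converge to a limit profile $h$.
Suppose that almost surely $h$ is differentiable at $\eta$ and $2h'(\eta)\ge J_0$, for a constant $J_0>1/\sigma^2$.
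Then for every $r_n\to0$,
\begin{equation}
\label{eq_near}
\sum_{\lambda\in\cD\cap\cB_{r_n},\ \lambda\ne0}\frac{p(W+U\lambda)}{p(W)}\longrightarrow0\quad\text{in probability.}
\end{equation}
\end{lem}
\begin{proof}
See appendix \ref{app_near}.
\end{proof}

\begin{thm}[Block Error Criterion]
\label{thm_criterion}
Let $\cC_n$ be reliable at $\sigma^2$, let $N_n\in\cB_K$, and fix $0<\eta_1<\eta_2$ and $J_0>1/\sigma^2$.
Suppose that $\cH_n(\eta_2)\to0$, and that every limit profile of $N_n$ almost surely satisfies $2h'\ge J_0$ almost everywhere on $(\eta_1,\eta_2)$.
Then $\Pb(\cC_n;N_n+\sqrt{\eta_1}Z)\to0$.
\end{thm}
\begin{proof}
It suffices to find such convergence within every subsequence.
We have $\cH_n'\ge0$ and $\int_{\eta_1}^{\eta_2}\cH_n'\to0$.
Pass to a subsequence along which $h_n$ converges and $\cH_n'(\eta)\to0$ for almost every $\eta\in(\eta_1,\eta_2)$.
By Fubini's theorem, one such $\eta$ also satisfies the hypothesis of Lemma \ref{lem_near}.
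Let the receiver add Gaussian noise of variance $\eta-\eta_1$ and output a replica.
By Lemma \ref{lem_far} there are $r_n\to0$ such that $W'-W\in\cB_{r_n}$ with probability tending to one.
By Lemma \ref{lem_near}, the probability that $W'-W$ is a nonzero point of $\cB_{r_n}$ tends to zero.
\end{proof}

\section{Applications of the Criterion}

\subsection{Arbitrary Noise Sets}
\begin{thm}[Worst Noise Set]
\label{thm_sets}
Fix $\sigma,\varepsilon,K>0$.
Let $\cC_n$ be lattices, or finite codes in $\cB_K$, reliable at $\sigma^2$.
Let $T_n\subset\cB_K$ be nonempty compact sets with
\begin{equation}
\label{eq_volume}
\vol(T_n+\cB_\varepsilon)\le\vol\cB_\sigma .
\end{equation}
Then there are randomized decoders, depending only on $\cC_n$, $T_n$, $\varepsilon$ and $U$, for which
\begin{equation}
\sup_{z\in T_n}\Pr(\textnormal{decoding error when the noise is }z)\longrightarrow0 .
\end{equation}
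The probability is over the rotation, the codeword and the decoder.
\end{thm}
\begin{proof}
Put $\sigma_1=\sigma-\varepsilon/2$, $\eta_2=\varepsilon^2/16$ and $\eta_1=\eta_2/2$.
Let $T_n'\subset T_n$ be a finite $1/n$-net, and let $N_n$ have an arbitrary law on $T_n'$.
By the Brunn-Minkowski inequality, $A=T_n'+\cB_{\varepsilon/2}$ has volume at most $\vol\cB_{\sigma_1}$.
The vector $W=N_n+\sqrt{\eta_2}Z$ lies in $A$ with probability tending to one, and
$\Pr\big(W\in A,\ p(W)\le1/(n\vol A)\big)\le1/n$.
Every limit profile therefore has $Q(\eta)\le Q(\eta_2)\le\sigma_1^2$ for $\eta\le\eta_2$, almost surely.
By \eqref{eq_stam}, the second hypothesis of Theorem \ref{thm_criterion} holds with $J_0=1/\sigma_1^2$.

Next consider the equivocation of finite codes.
Lemma \ref{lem_count} gives $a(\sigma^2)=0$.
Property 1 of Lemma \ref{lem_equiv} and \eqref{eq_stam} then give
\begin{equation}
a(\eta_2+v)\le\frac12\log^+\frac{\eta_2+v}{\sigma^2}\le\Gamma_{\eta_2}(v)\qquad\text{for all }v>0,
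\end{equation}
so $\cH_n(\eta_2)\to0$ by \eqref{eq_formula}.
For lattices, apply this to the subcodes of Lemma \ref{lem_sub} and let $L\to\infty$.

Theorem \ref{thm_criterion} now shows that $\Pb(\cC_n;N_n+\sqrt{\eta_1}Z)\to0$.
Since the laws of $N_n$ were arbitrary, the supremum $\epsilon_n$ of this probability over all laws on $T_n'$ tends to zero.
To each randomized decoder associate the vector of its error probabilities under the noises $z+\sqrt{\eta_1}Z$, $z\in T_n'$.
These vectors form a convex set in a finite-dimensional space.
By the minimax theorem, some decoder has all of them below $\epsilon_n+1/n$.
The receiver can add $\sqrt{\eta_1}Z$ itself.
Finally, moving $z$ by $1/n$ changes the law of $z+\sqrt{\eta_1}Z$ by $O(1/n)$ in total variation.
\end{proof}

The hypothesis on $\cC_n$ is essentially necessary: the conclusion for $T_n=\cB_{\sigma-\varepsilon}$ implies reliability at every variance below $(\sigma-\varepsilon)^2$.
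For lattices the theorem has a geometric form.
It is a counterpart, for a specific lattice and with no spectral factor, of the almost-packing supplied by the Minkowski-Hlawka theorem.

\begin{cor}[Almost-Packing]
Let lattices $\Lambda_n$ and sets $T_n$ of positive volume satisfy the hypotheses of Theorem \ref{thm_sets}.
Then the expected fraction of $T_n$ covered by the translates $T_n+U\lambda$, $\lambda\in\Lambda_n\setminus\{0\}$, tends to zero.
\end{cor}
\begin{proof}
Take the noise uniform on $T_n$.
A covered noise vector shares its coset with another, equally likely one.
On such cosets every decoder fails with probability at least $\frac12$.
\end{proof}

\subsection{Stationary Ergodic Noise}
A stationary process $N$ of finite variance has entropy rate $h=\inf_k\frac1k\sh(N^k)\in[-\infty,\infty)$, where $N^k$ denotes its first $k$ samples.

\begin{thm}[Universality]
\label{thm_universal}
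Let $\cC_n$ be lattices, or finite codes of bounded power, with AWGN threshold $\sigma_*^2>0$.
There is one sequence of randomized decoders whose error probability, averaged over $U$, tends to zero for every stationary ergodic noise with finite variance and entropy power $Q<\sigma_*^2$.
In particular, randomly rotated AWGN-good lattices of limiting NLD $\delta$ are reliable for every such noise with $\delta<-h$.
\end{thm}
\begin{proof}
For a bounded Lipschitz function $F$ on $\R^k$, let $g_F$ be the density proportional to $\exp(F(x)-\norm x_1)$.
The Donsker-Varadhan formula, relative to the Laplace law, gives $\sh(N^k)=\inf_F\E[-\log g_F(N^k)]$.
Here $F$ may be confined to a fixed countable family.
If $Q<\sigma_*^2$, we can thus choose $k$, $F$ and a rational $t<\frac12\log(2\pi e\sigma_*^2)$ with $\E[-\log g_F(N^k)]<kt$.

For $0\le j<k$, let $g_{n,j}$ be the product density on $\R^n$ that uses $g_F$ on consecutive blocks starting after coordinate $j$, and the Laplace density on the leftover coordinates.
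By the ergodic theorem, the average over $j$ of $-\frac1n\log g_{n,j}(N^n)$ converges to a number below $t$.
So for a large integer $K$, with probability tending to one $N^n$ lies in
\begin{equation}
T_n=\big\{z\in\cB_K:\ \max_jg_{n,j}(z)\ge e^{-nt}\big\}.
\end{equation}
Each $\log g_{n,j}$ is $\ell\sqrt n$-Lipschitz for a constant $\ell$, whence $\vol(T_n+\cB_\varepsilon)\le ke^{n(t+\ell\varepsilon)}$.

Enumerate the countably many quadruples $(k,F,t,K)$.
For each $m$, the union of the first $m$ sets satisfies \eqref{eq_volume} for some $\varepsilon>0$, some $\sigma<\sigma_*$ and all large $n$.
Use the decoder of Theorem \ref{thm_sets} for this union, and let $m$ grow sufficiently slowly with $n$.
\end{proof}

We end the section with an example.
Let $\Lambda_m^0\subset\R^m$ be AWGN-good lattices of determinant one, and put
\begin{equation}
\Lambda_n=\Lambda^0_{n-k}\oplus b\,\mathbb Z^k,\qquad k=\lfloor\sqrt n\rfloor,\quad b=(\log n)^{3/4}.
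\end{equation}
The NLD tends to zero and $ke^{-b^2/(8\sigma^2)}\to0$ for every $\sigma$, so $\Lambda_n$ is AWGN-good.
On the other hand $ke^{-cb}\to\infty$ for every $c$.
Without rotation, the error probability under i.i.d.\ Laplace noise therefore tends to one at every noise level.
The short vectors also force $\nu[n]\to\infty$, so the spectral certificate is void.
Theorem \ref{thm_universal} shows that the rotated lattices nevertheless achieve the capacity of the Laplace channel.

\section{Exact Thresholds for Specific Lattices}
A lattice that is not AWGN-good may do strictly better than Theorem \ref{thm_universal} promises.
Let $N$ be stationary and ergodic, with finite variance and finite entropy rate.
In this section $h(s)$ is the entropy rate of $N+\sqrt sZ$, for $s\ge0$.
It is concave, and we set
\begin{equation}
\Gamma(v)=\sup_{s>0}\Big[h(s)-h(0)-\frac12\log\Big(1+\frac sv\Big)\Big],\qquad J=2h'(0+)\in(0,\infty].
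\end{equation}
Thus $\Gamma(v)$ is the largest advantage, over white Gaussian inputs, of the noise $N$ over AWGN of variance $v$.
For i.i.d.\ noise, $J$ is the Fisher information, by de Bruijn's identity.

\begin{thm}[Exact Threshold]
\label{thm_exact}
Let $\Lambda_n$ be lattices with $0<\sigma_*^2<\infty$ for which $H(v)=\lim_n\cH(\Lambda_n;\sqrt vZ)$ exists for all $v>0$.\footnote{By Helly's selection theorem the limit always exists along a subsequence.}
With $N$ as above, define
\begin{equation}
c_H^2=\sup\{t>0:\ H(tv)\le\Gamma(v)\text{ for all }v>0\},\qquad c_*^2=\min\{c_H^2,\ J\sigma_*^2\}.
\end{equation}
\begin{enumerate}
\item If $0<c<c_*$, then $\Pb(\Lambda_n;cN^n)\to0$.
\item If $c>c_H$, then $\liminf\Pb(\Lambda_n;cN^n)>0$.
\item Suppose that $N$ is i.i.d., with a positive density whose logarithm has bounded second and third derivatives. If $c>c_*$, then $\Pb(\Lambda_n;cN^n)$ does not tend to zero.
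\end{enumerate}
\end{thm}
\begin{proof}
See appendix \ref{app_exact}.
\end{proof}

The preliminary facts in that appendix give $H(v)\le\frac12\log^+(v/\sigma_*^2)$, $\Gamma(v)\ge\frac12\log^+(v/Q)$ and $J\ge1/Q$.
Hence
\begin{equation}
\sigma_*^2/Q\ \le\ c_*^2\ \le\ J\sigma_*^2 .
\end{equation}
Both ends occur.
For an AWGN-good sequence, \eqref{eq_H} forces $H(v)=\frac12\log^+(v/\sigma_*^2)$.
Since $\Gamma(v)=\frac12\log(v/Q)$ for large $v$, the lower end is attained.
The cubic lattices $\sqrt{8\log n}\,\mathbb Z^n$ have $\sigma_*^2=1$ and $H\equiv0$, so they attain the upper end.
For the noise of part 3, the slack in Stam's inequality $JQ\ge1$ is therefore exactly the largest ratio between the values of $c_*^2$ for sequences with equal AWGN thresholds.

As an illustration, take Student noise with three degrees of freedom.
It has variance $3$, entropy power $96\pi/e^5\approx2.03$ and $J=2/3$.
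Normalize the lattices so that $\sigma_*^2=1$.
After rotation, nearest-neighbor decoding has threshold $c^2=1/3$ for all of them.
ML decoding has threshold $c_*^2\approx0.49$ for every AWGN-good sequence, and $c_*^2=2/3$ for the cubic lattices.

\appendix

\subsection{Proof of Lemma \ref{lem_equiv}}
\label{app_equiv}
We first record an integration by parts on $SO(n)$.
Fix $w,\lambda\in\R^n$, and put $d=U\lambda$ and $G=wd^T-dw^T$.
For smooth $F$,
\begin{equation}
\label{eq_ibp}
(n-1)\,\E\big[(w\cdot d)F(U)\big]=\E\,\frac{d}{dt}F(e^{tG}U)\Big|_{t=0}.
\end{equation}
Indeed, the derivative on the right is $\sum_{i<j}G_{ij}\partial_{ij}F$, where $\partial_{ij}$ generates the rotations in the $(i,j)$ plane.
These preserve Haar measure, and $\partial_{ij}G_{ij}=-w_id_i-w_jd_j$.

\emph{Step 1: a joint experiment.}
Let $V=[UX,N_n]\in\R^{n\times2}$.
For a $2\times2$ matrix $B$, observe $Y=VB+Z$, where $Z$ is now a standard Gaussian $n\times2$ matrix.
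Matrices carry the Frobenius inner product.
The normalized information density is
\begin{equation}
\iota_n(B)=-\frac1n\log\E'\exp\Big(Z\cdot DB-\frac12\norm{DB}^2\Big),\qquad D=V'-V,
\end{equation}
where $V'=[UX',N_n']$ and $\E'$ averages $(X',N_n')$ over the prior.
The conditional mean $\Psi_n(S)=\E[\iota_n(B)\,|\,X,N_n]$ depends on $B$ only through
\begin{equation}
S=BB^T=\begin{pmatrix}x&\tau\\ \tau&y\end{pmatrix}\succeq0 .
\end{equation}

For bounded $B$, the gradients of $\iota_n$ in $B$ and in $U$ are $O(1+\norm Z/\sqrt n)$, and its gradient in $Z$ is $O(n^{-1/2})$.
The Poincar\'e constant is $1$ for $Z$ and $O(1/n)$ for $U$ \cite{Meckes}.
So the variance of $\iota_n(B)$ given $(X,N_n)$ is $O(1/n)$, uniformly.
Moreover the $\Psi_n$ are uniformly bounded and equicontinuous on compact sets.
Pass to a subsequence along which $\frac1n\log|\cC_n|\to R$ and $\Psi_n$ converges in law, for locally uniform convergence, to a random function $\Psi$.

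As $X$ and $N_n$ are independent, $\Psi(\diag(x,y))=\varphi(x)+\psi(y)$ with $\varphi(0)=\psi(0)=0$.
The pair $(a_n,h_n)$ converges as claimed, with
\begin{equation}
\label{eq_profiles}
a(s)=R-\varphi(1/s),\qquad h(s)=\psi(1/s)+\tfrac12\log(2\pi es).
\end{equation}
For $v\ge0$ define
\begin{align}
k(v)&=\sup_{y\ge0}\big[\psi(y)-\tfrac12\log(1+vy)\big],\\
\Phi_v(S)&=\varphi\Big(x-\frac{v\tau^2}{1+vy}\Big)+\frac12\log(1+vy)+k(v).
\end{align}
Let $S_\eta$ be the matrix with all entries equal to $1/\eta$.
We will show that almost surely $e^{2\varphi}$ and $e^{2\psi}$ are concave and nondecreasing, and
\begin{equation}
\label{eq_goal}
\Psi(S_\eta)=\inf_{v>0}\Phi_v(S_\eta).
\end{equation}

This proves the lemma.
If $F$ is concave with $F(0)=1$, then $sF(1/s)$ is concave with slope at least $1$, which gives properties 1 and 2.
The experiment with $S=S_\eta$ amounts to observing $UX+N_n+\sqrt\eta Z$.
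By the chain rule the equivocation converges to $\E[R-\Psi(S_\eta)+\psi(1/\eta)]$.
By \eqref{eq_profiles} and \eqref{eq_goal}, this is \eqref{eq_formula}.

\emph{Step 2: reduction to a deterministic limit.}
Fix a function $g$ in the support of the law of $\Psi$.
It suffices to prove the assertions for $g$, and $\varphi,\psi$ now refer to $g$.
For large $n$ there are events $A_n$, determined by $(X,N_n)$, with $\Pr(A_n)\ge1/n$, on which the distance from $\Psi_n$ to $g$ tends to zero uniformly.
Replace the prior by its conditioning on $A_n$.
This changes $\iota_n$ by $\frac1n\log(\Pr(A_n)/q)$, where $q=\Pr(A_n\,|\,Y,U)$.
By Jensen's inequality,
\begin{equation}
\label{eq_condition}
\E[-\log q\,|\,A_n]=\frac{\E[-q\log q]}{\Pr(A_n)}\le-\log\Pr(A_n)\le\log n .
\end{equation}
So under the new prior $\iota_n(B)\to g(BB^T)$ in $L^1$, for every $B$.
We keep this prior from here on.
It need not be a product, but it remains independent of $U$.

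Write $\langle\cdot\rangle$ for the posterior average given $(Y,U)$, and $\widetilde V=V-\langle V\rangle$.
We use two known facts.
First, the normalized mutual information $\E\iota_n$ is concave in $S$ with gradient $\frac12M_n(S)$, where $M_n=\frac1n\E\widetilde V^T\widetilde V$, and $M_n$ is nonincreasing in the semidefinite order \cite{RPD}.
Second, for a random vector $N$ in $\R^n$ with finite variance, $\exp(\frac2n\sh(N+\sqrt sZ))$ is concave in $s$ \cite{Costa}.
After the substitution $s=1/y$ and multiplication by $y$, the second fact shows that $e^{2\varphi}$ and $e^{2\psi}$ are concave.
By the first, $g$ is concave, nondecreasing and Lipschitz.

Call $S\succ0$ \emph{regular} if $g$ is differentiable at $S$.
Almost every $S$ is regular, and there $M_n\to M=2\nabla g$.
The linear estimator $YB^T(S+\kappa I)^{-1}$, with $\kappa=1/(2K^2)$, shows that
\begin{equation}
\label{eq_lmmse}
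0\preceq M\preceq(S+\kappa I)^{-1}.
\end{equation}

\emph{Step 3: the geometry of replicas.}
Fix a regular $S$ and $B=S^{1/2}$.
Let $V',V''$ now be independent posterior samples, $D=V'-V$, and $Z'=Y-V'B=Z-DB$.
For any $2\times2$ matrix $A$,
\begin{equation}
\big\langle\exp(A\cdot D^TZ')\big\rangle\le\exp\big(n[\iota_n(B)-\iota_n(B+A)]+4K^2n\norm A^2\big).
\end{equation}
The map $B\mapsto g(BB^T)$ has gradient $MB$.
Chernoff's bound with small fixed $A$ therefore gives $D^TZ'/n\to-MB$ in probability.
Exchanging $V$ and $V'$ gives $D^TZ/n\to MB$.
Subtracting, and using boundedness,
\begin{equation}
\label{eq_gram}
D^TD/n\to2M\quad\text{in }L^2 .
\end{equation}

Let $w_1,\dots,w_4$ be a given column of four independent posterior samples.
Polarization of \eqref{eq_gram} gives $(w_1-w_2)\cdot(w_3-w_4)=o(n)$.
Here and in the next step, $o(\cdot)$ for random quantities is meant in $L^2$.
The second moment of this product is four times the mean squared norm of the column's posterior covariance, so that norm is $o(n)$.
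Hence $\widetilde V^Tw=o(n)$ whenever $\norm w=O(\sqrt n)$ and $w$ is independent of $V$ given $(Y,U)$.

It follows that $D^TD=\widetilde V^T\widetilde V+\widetilde V'^T\widetilde V'+o(n)$.
The two terms are conditionally i.i.d., so \eqref{eq_gram} forces each to be $nM+o(n)$.
Consequently
\begin{equation}
\label{eq_orth}
D^T(V+V')=o(n),\qquad D^TV''=o(n).
\end{equation}

\emph{Step 4: the identity imposed by the rotation.}
Let $d_1=U(X'-X)$ and $d_2$ be the columns of $D$.
Relative to two copies of the prior, Lebesgue measure for $Y$ and Haar measure for $U$, the joint density is
$F=\phi(Y-VB)\phi(Y-V'B)/p(Y\,|\,U)$, with $\phi$ the standard Gaussian density.
Apply \eqref{eq_ibp} with $w=d_2$ and $\lambda=X'-X$, and integrate over the remaining variables:
\begin{equation}
(n-1)\E[d_1\cdot d_2]=\E\big[\xi\cdot GUX+\xi'\cdot GUX'-\xi''\cdot GUX''\big].
\end{equation}
Here $G=d_2d_1^T-d_1d_2^T$, and $\xi,\xi',\xi''$ are the first columns of $ZB^T,Z'B^T,Z''B^T$.
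By \eqref{eq_orth}, both $GU(X+X')$ and $GUX''$ are $o(n^{3/2})$.
Since $\xi'-\xi=-xd_1-\tau d_2$, the right side equals, up to $o(n^2)$,
\begin{equation}
\tfrac12\E[(\xi'-\xi)\cdot Gd_1]=-\tfrac\tau2\,\E\big[\norm{d_1}^2\norm{d_2}^2-(d_1\cdot d_2)^2\big].
\end{equation}
With \eqref{eq_gram} we obtain $M_{12}=-\tau\det M$.

Define
\begin{equation}
\Sigma(S,M)=M(I-SM)^{-1}=S^{-1}(S^{-1}-M)^{-1}S^{-1}-S^{-1}=\frac{M-\det M\,\adj S}{\det(I-SM)} .
\end{equation}
The last form shows that at regular points $\Sigma$ is diagonal, say $\Sigma=\diag(\alpha_1,\alpha_2)$.
The middle form shows that $\Sigma$ increases with $M$, so $0\preceq\Sigma\preceq I/\kappa$ under \eqref{eq_lmmse}.
Solving for $M$, with $\Delta=(1+\alpha_1x)(1+\alpha_2y)-\alpha_1\alpha_2\tau^2\ge1$,
\begin{equation}
\label{eq_M}
M_{11}=\frac{\alpha_1(1+\alpha_2y)}\Delta,\qquad M_{22}=\frac{\alpha_2(1+\alpha_1x)}\Delta,\qquad M_{12}=-\frac{\alpha_1\alpha_2\tau}\Delta .
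\end{equation}
Let $S\preceq S'$ be regular, so that $M(S')\preceq M(S)$.
Compare $\Sigma(S,M(S))$ with $\Sigma(S,M(S'))$, and then move $S$ to $S'$ with the second argument fixed.
Along this segment \eqref{eq_lmmse} holds and $d\Sigma=\Sigma\,dS\,\Sigma$.
Thus
\begin{equation}
\label{eq_onesided}
\alpha_1(S')\le\alpha_1(S)+\kappa^{-2}\norm{S'-S}.
\end{equation}

\emph{Step 5: a transport equation.}
Fix $v\ge0$ and $\gamma>0$.
For $0\le t\le z$ with $vz<1$, put $\omega=1/(1-vz)$ and define $S(t,z)$ and $u(t,z)$ by
\begin{equation}
x=\gamma+v\gamma t\omega,\quad\tau=\omega\sqrt{\gamma t},\quad y=z\omega,\qquad u=g(S)-\tfrac12\log\omega .
\end{equation}
Then $\omega=1+vy$, $\gamma=x-v\tau^2/(1+vy)$ and $\det S=\gamma\omega(z-t)$.
For fixed $v$, the triples $(\gamma,t,z)$ with $0<t<z$ are smooth coordinates on $\{S\succ0,\ \tau>0\}$.
So for almost every $\gamma$, almost every $S(t,z)$ is regular.

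We have $\partial_zS=(v\tau,\omega)^T(v\tau,\omega)\succeq0$, while $\partial_tx=v\gamma\omega$ and $\partial_t\tau=\gamma\omega^2/(2\tau)$.
Substituting \eqref{eq_M}, at regular points
\begin{equation}
\label{eq_derivs}
2u_z=\frac{\omega(1+\alpha_1\gamma)(\alpha_2-v)}\Delta,\qquad2u_t=-\frac{\omega\alpha_1\gamma(\alpha_2-v)}\Delta .
\end{equation}
Hence $u_t+\theta u_z=0$, with $\theta=\alpha_1\gamma/(1+\alpha_1\gamma)\in[0,1]$.
Fix $z_1$ with $vz_1<1$.
By \eqref{eq_onesided}, $\theta-Cz$ is nonincreasing in $z\le z_1$, for a constant $C$ that is locally uniform in $\gamma$.

For a nonnegative $C^1$ function $\chi$, let $m(t)=\int_t^{z_1}\chi(u(t,z))\,dz$.
This is continuous, and locally Lipschitz for $t>0$.
For almost every $\gamma$ and $t$, integration by parts gives
\begin{equation}
m'(t)=-\chi(u(t,t))-\int_t^{z_1}\theta\,\partial_z\chi(u)\,dz\le\int_{(t,z_1)}\chi(u)\,d_z\theta\le Cm(t).
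\end{equation}
The boundary terms were dropped using $0\le\theta\le1$.
Therefore
\begin{equation}
\label{eq_levels}
\int_t^{z_1}\chi(u(t,z))\,dz\le e^{Cz_1}\int_0^{z_1}\chi(u(0,z))\,dz .
\end{equation}
By continuity this holds for every $\gamma$ and $t$.
By monotone convergence it holds when $\chi$ is the indicator of an open interval.

\emph{Step 6: the two bounds.}
The supremum of $u(0,\cdot)$ is $\varphi(\gamma)+k(v)$.
By \eqref{eq_levels}, $u$ never exceeds this value.
That is, $g(S)\le\Phi_v(S)$ when $S\succ0$ and $\tau>0$, and by continuity also at $S_\eta$.

Conversely, let $S$ be regular with $\tau>0$.
Choose $v=\alpha_2(S)$, write $S=S(t,z)$, take $z_1>z$, and put $\ell=u(t,z)$.
By \eqref{eq_derivs}, $u_z(t,z)=0$.
So the measure of $\{|u(t,\cdot)-\ell|<\zeta\}$, divided by $\zeta$, tends to infinity as $\zeta\to0$.
By \eqref{eq_levels} the same holds for $u(0,\cdot)$ on $[0,z_1]$.
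Now
\begin{equation}
e^{2u(0,z)}=e^{2\varphi(\gamma)}(1-vz)\,e^{2\psi(z/(1-vz))}
\end{equation}
is concave in $z$, being a perspective of a concave function.
Suppose that $u(0,z_*)>\ell$ for some $z_*$.
On the part of $[0,z_1]$ where $u(0,\cdot)$ is near $\ell$, the slope of this concave function is then bounded away from zero, with one sign on each side of $z_*$.
The measure above would be $O(\zeta)$, a contradiction.
Hence $\ell=\varphi(\gamma)+k(v)$, that is, $g(S)=\Phi_v(S)$.
If $v=0$, note that $\Phi_{v'}(S)\to\Phi_0(S)$ as $v'\downarrow0$.
In every case $g(S)\ge\inf_{v>0}\Phi_v(S)$.

For $v>0$ the argument of $\varphi$ in $\Phi_v$ is a Schur complement of $S+\diag(0,1/v)$, so $\Phi_v$ is nondecreasing in $S$.
Approaching $S_\eta$ by regular points $S\succ S_\eta$ gives $g(S_\eta)\ge\inf_{v>0}\Phi_v(S_\eta)$.
This proves \eqref{eq_goal}.

\subsection{Proof of Lemma \ref{lem_far}}
\label{app_far}
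Since $\rho=-\E[Z\,|\,W]/\sqrt\eta$, all moments of $\norm\rho/\sqrt n$ and $\norm W/\sqrt n$ are bounded.
By \eqref{eq_debruijn}, $\norm{\rho-\rho'}/\sqrt n\to0$ in $L^2$, and hence in every $L^k$ with $k<\infty$.
Put $d=W'-W$, $d''=W''-W$ and $\rho''=\nabla\log p(W'')$.

Condition on $(X,W)$ and apply \eqref{eq_ibp} with $w=\rho$ and $F=\pi_\lambda$.
Sum over $\lambda$ and take expectations, which the moment bounds justify.
With $G=\rho d^T-d\rho^T$,
\begin{equation}
(n-1)\E[\rho\cdot d]=\E[\rho'\cdot Gd-\rho''\cdot Gd''].
\end{equation}
By exchangeability, $\E[\rho\cdot d]=\frac12\E[(\rho-\rho')\cdot d]=o(n)$.
On the right, replacing $\rho'$ and $\rho''$ by $\rho$ costs $o(n^2)$.
Thus $\E\,q_\rho(d,d-d'')=o(n^2)$ for the symmetric form
\begin{equation}
q_\rho(w_1,w_2)=\norm\rho^2\,w_1\cdot w_2-(\rho\cdot w_1)(\rho\cdot w_2).
\end{equation}
Exchanging $W'$ and $W''$ and adding gives $\E\,q_\rho(W'-W'',W'-W'')=o(n^2)$.
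Replace $\rho$ by $\rho'$ and relabel the replicas to obtain
\begin{equation}
\label{eq_wedge}
\E\big[\norm\rho^2\norm d^2-(\rho\cdot d)^2\big]=o(n^2).
\end{equation}

It remains to see that $\rho$ is neither small nor aligned with $d$.
We have
\begin{equation}
n+\rho\cdot W=\E\big[n-\norm Z^2-Z\cdot N_n/\sqrt\eta\ \big|\ W\big],
\end{equation}
which is $O(\sqrt n)$ in $L^2$.
So $\rho\cdot d=\rho'\cdot W'-\rho\cdot W+(\rho-\rho')\cdot W'$ is $o(n)$ in $L^2$.
Also $\norm\rho\ge|\rho\cdot W|/\norm W\ge c\sqrt n$ with probability tending to one, for a constant $c>0$.
Now \eqref{eq_wedge} gives $\norm d^2/n\to0$ in probability.

\subsection{Proof of Lemma \ref{lem_near}}
\label{app_near}
Put $b=\eta^{-1/2}$.
In this proof $\langle\cdot\rangle$ averages over $N'$ drawn from the law of $N_n$ given $W$, and $Z'=b(W-N')$.
Unconditionally $Z'$ is standard Gaussian, and
\begin{equation}
\label{eq_LR}
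\frac{p(W+U\lambda)}{p(W)}=\Big\langle\exp\Big(-bZ'\cdot U\lambda-\frac{b^2}2\norm\lambda^2\Big)\Big\rangle .
\end{equation}
Let $q_0=\eta J_0>(b\sigma)^{-2}$.
Fix a small $\zeta>0$ and a large integer $k$ such that
\begin{equation}
c_0=\frac{q_0-2\zeta}{\sqrt{q_0+2/k}}\qquad\text{satisfies}\qquad(1-\zeta)c_0b\sigma>1 .
\end{equation}

\emph{Step 1: a common direction.}
Let $\epsilon>0$.
We construct a unit vector $m$, from $W$ and auxiliary randomness only, such that for some $\kappa>0$ and all large $n$,
\begin{equation}
\label{eq_cap}
\big\langle\mathbf 1\{Z'\cdot m<c_0\sqrt n\}\big\rangle\le e^{-\kappa n}\quad\text{with probability at least }1-\epsilon .
\end{equation}

With $D=N'-N_n$ and $\E'$ the average over the prior, let
\begin{equation}
\iota_n(b)=-\tfrac1n\log\E'e^{bZ\cdot D-b^2\norm D^2/2}=h_n(b^{-2})+\log b-\tfrac12\log2\pi-\tfrac1{2n}\norm Z^2 ,
\end{equation}
regarded as a function of $b>0$.
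Its limit $\iota$ is almost surely differentiable at $b=\eta^{-1/2}$, where $1-b\iota'(b)=2\eta h'(\eta)\ge q_0$.
Put $q_\pm=1\mp b[\iota_n(b\pm t)-\iota_n(b)]/t$.
We can fix $t\in(0,b)$ so small that $2K^2bt<\zeta/4$ and, for large $n$, with probability at least $1-\epsilon/(4k)$,
\begin{equation}
|q_+-q_-|<\zeta/4,\qquad q_+>q_0-\zeta .
\end{equation}
Since $Z'=Z-bD$, we have $Z\cdot Z'=\norm{Z'}^2+bZ'\cdot D$ and
\begin{equation}
\big\langle e^{\pm tZ'\cdot D}\big\rangle\le\exp\big(n[\iota_n(b)-\iota_n(b\pm t)]+2K^2t^2n\big).
\end{equation}
By Markov's inequality, any fixed deviation of $\norm{Z'}^2/n$ from $1$ has exponentially small posterior mass, with probability tending to one.
Chernoff's bound then gives a $\kappa>0$ such that, with probability at least $1-\epsilon/(2k)$,
\begin{equation}
\label{eq_overlap}
q_+>q_0-\zeta\qquad\text{and}\qquad\big\langle\mathbf 1\{|Z\cdot Z'/n-q_+|>\zeta\}\big\rangle\le e^{-2\kappa n}.
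\end{equation}

Given $W$, the vector $Z$ is itself a posterior sample.
Draw $k$ independent posterior samples $Z_1,\dots,Z_k$.
For large $n$, with probability at least $1-\epsilon$, each $Z_i$ satisfies \eqref{eq_overlap} with its own number $q_i$, and moreover $\norm{Z_i}^2\le2n$ and $Z_i\cdot Z_j\le n(q_i+\zeta)$ for $i\ne j$.
Let $\bar Z$ and $\bar q$ be the averages of the $Z_i$ and of the $q_i$.
Then $\norm{\bar Z}^2\le n(\bar q+\zeta+2/k)$.
Also $Z'\cdot\bar Z\ge n(\bar q-\zeta)$ outside posterior mass $ke^{-2\kappa n}$.
The ratio $(\bar q-\zeta)/\sqrt{\bar q+\zeta+2/k}$ increases with $\bar q$ and is therefore at least $c_0$.
So $m=\bar Z/\norm{\bar Z}$ satisfies \eqref{eq_cap}.

\emph{Step 2: the atypical part of \eqref{eq_LR}.}
Call $Z'$ typical if $c=Z'\cdot m/\sqrt n\ge c_0$ and $\norm{Z'}^2\le(n-1)(1+\zeta c_0^2)$.
Outside an event of probability $\epsilon+o(1)$, the atypical posterior mass is exponentially small.
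A vector $w$ that is uniform on a centered sphere in a $j$-dimensional subspace satisfies
\begin{equation}
\label{eq_sphere}
\E e^{w\cdot\lambda}\le\exp\big(\norm w^2\norm\lambda^2/(2j)\big).
\end{equation}
For $\lambda\in\cB_{r_n}$, the average over $U$ of the exponential in \eqref{eq_LR} is thus at most $\exp(b^2r_n^2\norm{Z'}^2/2)$.
The square of this bound has expectation $e^{o(n)}$.
By Lemma \ref{lem_count} there are $e^{o(n)}$ vectors $\lambda$.
The Cauchy-Schwarz and Markov inequalities show that, outside the exceptional event, the atypical contribution to \eqref{eq_near} tends to zero in probability.

\emph{Step 3: the typical part.}
The vector $U^Tm$ is uniform on the unit sphere and independent of $(X,W,m)$.
Write $-U^Tm=\widehat Z/\norm{\widehat Z}$, with $\widehat Z$ standard Gaussian, and condition on $(X,W,m,\widehat Z)$.
The component of a typical $Z'$ orthogonal to $m$ has squared norm at most $(n-1)(1-(1-\zeta)c^2)$.
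Its image under $U^T$ is uniform on a sphere in $n-1$ dimensions.
By \eqref{eq_sphere}, the conditional mean of the exponential in \eqref{eq_LR} is at most
\begin{equation}
\label{eq_dominate}
\exp\Big(bc\sqrt n\,\frac{\widehat Z\cdot\lambda}{\norm{\widehat Z}}-\frac{(1-\zeta)b^2c^2}2\norm\lambda^2\Big)
=\exp\Big(\theta_1\Big[\frac{\widehat Z\cdot\lambda}\sigma-\theta_2\frac{\norm\lambda^2}{2\sigma^2}\Big]\Big),
\end{equation}
where $\theta_1=bc\sigma\sqrt n/\norm{\widehat Z}$ and $\theta_2=(1-\zeta)bc\sigma\norm{\widehat Z}/\sqrt n$.

Form $\Omega(\sigma^2)$ with $\widehat Z$ in place of $Z$.
With probability tending to one, $\theta_1,\theta_2\ge1$ for all $c\ge c_0$, and $\Omega(\sigma^2)<1$.
Every term of $\Omega(\sigma^2)$ then has a negative exponent, so \eqref{eq_dominate} is at most the corresponding term.
The conditional mean of the typical contribution to \eqref{eq_near} is therefore at most $\Omega(\sigma^2)$, which tends to zero by Lemma \ref{lem_count}.
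Markov's inequality finishes the proof, as $\epsilon$ was arbitrary.

\subsection{Proof of Theorem \ref{thm_exact}}
\label{app_exact}
Replacing $N$ by $cN$ turns $\Gamma(v)$ into $\Gamma(v/c^2)$ and $J$ into $J/c^2$.
We may therefore take $c=1$.

\emph{Facts about the noise.}
Let $P$ be its second moment per sample.
The process $N+\sqrt sZ$ is stationary and ergodic.
By the Shannon-McMillan-Breiman theorem for densities \cite{Barron}, $-\frac1n\log p_s(N^n+\sqrt sZ)\to h(s)$ for $s>0$.
Let $N_n$ be $N^n$ conditioned on lying in $\cB_K$, where $K^2>P$.
This event has probability tending to one.
By the computation in \eqref{eq_condition}, the entropy rate $h(s)$ is the only limit profile of $N_n$.

Each block entropy decreases to its value at $s=0$ as $s\downarrow0$, and $h$ is an infimum of normalized block entropies.
Hence $h(s)\downarrow h(0)$.
Moreover
\begin{equation}
\label{eq_GG}
\Gamma_\eta(v)=\Gamma(v)+\tfrac12\log(1+\eta/v)-[h(\eta)-h(0)].
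\end{equation}
Letting $\eta\downarrow0$ in \eqref{eq_stam} gives $\Gamma(v)\ge\frac12\log^+(v/Q)$ and $J\ge1/Q$.
Since $s\le Q(s)\le s+P$, for $v\ge P$ we have $\Gamma_\eta(v)=\frac12\log((\eta+v)/Q(\eta))$.
Concavity gives $Q(s)\le Q\cdot(1+Js)$, so $\Gamma(v)=0$ for $v\le1/J$.

\emph{Facts about the lattice.}
For $W=\sqrt vZ$, identity \eqref{eq_debruijn} reads
\begin{equation}
\label{eq_immse}
4v^2\,\frac{d}{dv}\cH(\Lambda_n;\sqrt vZ)=\frac1n\E\norm{W-W'}^2 .
\end{equation}
The right side is twice the normalized mean posterior variance.
It is nondecreasing in $v$, because revealing an independent summand of the noise can only reduce that variance.
So $H$ is nondecreasing in $v$ and convex in $1/v$.
It vanishes below $\sigma_*^2$, by Lemma \ref{lem_sub} and Fano's inequality.
Thus $H$ is continuous, and strictly increasing on $[v_0,\infty)$, where $v_0=\sup\{v:H(v)=0\}\ge\sigma_*^2$.
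By \eqref{eq_H}, $H(v)-\frac12\log v$ is nonincreasing.

For the whole lattice, the Gaussian Poincar\'e inequality bounds the variance of $\frac1n\log(1+\Omega(v))$ by $\E\norm{W-W'}^2/(vn^2)\le4/n$.
A subcode has fewer terms in $\Omega$.
Every limit profile of a sequence of subcodes therefore satisfies $a\le H$ almost surely.

\emph{Part 1.}
Here $J\sigma_*^2>1$, and $H(tv)\le\Gamma(v)$ for all $v$ and some $t>1$.
We claim that for all small $\eta$,
\begin{equation}
\label{eq_claim}
H(\eta+v)\le\Gamma_\eta(v)\qquad\text{for all }v>0 .
\end{equation}
Otherwise there are violations at points $(\eta_j,v_j)$ with $\eta_j\to0$.
The left side minus the right side is nonincreasing for $v\ge P$, so we may assume $v_j\to v\le P$.
As $\Gamma_\eta\ge0$, we have $v\ge v_0$.
By \eqref{eq_GG} and the lower semicontinuity of $\Gamma$, we get $H(v)\ge\Gamma(v)\ge H(tv)>H(v)$, which is absurd.

By \eqref{eq_claim} and Lemma \ref{lem_equiv}, the equivocation of any subcodes under the noise $N_n+\sqrt\eta Z$ tends to zero.
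By Lemma \ref{lem_sub}, so does that of $\Lambda_n$.
Choose $\sigma<\sigma_*$ and $J_0$ with $J>J_0>1/\sigma^2$.
For small $\eta_2$ we have $2h'\ge J_0$ almost everywhere on $(0,\eta_2)$, and Theorem \ref{thm_criterion} applies.
The receiver supplies the Gaussian term, and the truncation of the noise costs $o(1)$.

\emph{Part 2.}
We use only that $H(v)>\Gamma(v)$ for some $v$.
Choose subcodes $\cC_n$ by Lemma \ref{lem_sub} for the noise $\sqrt vZ$.
Their limit profiles satisfy $\E a(\eta+v)\ge\E a(v)\ge H(v)-\frac12\log(1+v/L^2)$.
By Lemma \ref{lem_equiv},
\begin{equation}
\liminf\cH(\cC_n;N_n+\sqrt\eta Z)\ge H(v)-\tfrac12\log(1+v/L^2)-\Gamma_\eta(v).
\end{equation}
The same bound holds for $N^n$, since revealing whether $N^n\in\cB_K$ cannot increase the equivocation.
By \eqref{eq_H}, removing $\sqrt\eta Z$ lowers the equivocation by at most $h(\eta)-h(0)+o(1)$.
With \eqref{eq_GG},
\begin{equation}
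\liminf\cH(\cC_n;N^n)\ge H(v)-\Gamma(v)-\tfrac12\log(1+v/L^2)-\tfrac12\log(1+\eta/v).
\end{equation}
This is positive for large $L$ and small $\eta$.
Since $\log|\cC_n|=O(n)$, Fano's inequality keeps $\Pb(\cC_n;N^n)$ away from zero, and hence also $\Pb(\Lambda_n;N^n)$.

\emph{Part 3.}
By the proof of part 2 we may assume $H\le\Gamma$.
Then $c_H\ge1$, so $J\sigma_*^2<1$, and $H(1/J)=0$.
Fix $s\in(\sigma_*^2,1/J)$ and consider first $W=\sqrt sZ$.
By \eqref{eq_immse} and the monotonicity of its right side, $\E\norm{W-W'}^2=o(n)$.
So $W-W'\in\cB_{r_n}$ with probability tending to one, for some $r_n\to0$.
By exchangeability, the event $\{W'\ne W,\ \norm{W'}\le\norm W\}$ has probability at least $\frac12\Pb(\Lambda_n;\sqrt sZ)$.
Hence, with probability not tending to zero,
\begin{equation}
\label{eq_witness}
\sqrt s\,Z\cdot\lambda\ge\tfrac12\norm\lambda^2\quad\text{for some nonzero }\lambda\in\Lambda_n\cap\cB_{r_n}.
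\end{equation}

Now let $f$ be the log-density of one noise sample, and $F(z)=\sum_if(z_i)$.
Put $\rho=\nabla F(N^n)$.
By the law of large numbers, $\norm\rho^2/n\to J$ and $\frac1n\operatorname{tr}\nabla^2F(N^n)\to-J$.
For $0<r\le r_n\sqrt n$, the function
\begin{equation}
w\longmapsto r^{-2}\big[F(N^n+rw)-F(N^n)-r\rho\cdot w\big]
\end{equation}
is $\sup|f''|$-Lipschitz on the unit sphere.
Since $f'''$ is bounded, its spherical mean is $\frac1{2n}\operatorname{tr}\nabla^2F(N^n)+O(r_n)$.
Concentration on the sphere makes any fixed deviation from the mean exponentially unlikely.
By Lemma \ref{lem_count} and a union bound,
\begin{equation}
F(N^n+U\lambda)-F(N^n)=\rho\cdot U\lambda-\big(J/2+o(1)\big)\norm\lambda^2
\end{equation}
in probability, uniformly over $\lambda\in\Lambda_n\cap\cB_{r_n}$.
The direction of $U^T\rho$ is uniform, so we may couple it to equal the direction of $Z$.
A vector $\lambda$ as in \eqref{eq_witness} then has $\rho\cdot U\lambda\ge(\sqrt{J/s}-o(1))\norm\lambda^2/2$.
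Since $\sqrt{J/s}>J$, the candidate $N^n+U\lambda$ is strictly more likely than the true noise, and the ML decoder fails.

\end{document}
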